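\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\df}{\stackrel{\triangle}{=}}
\newcommand{\x}{{\bf x}}\newcommand{\y}{{\bf y}}\newcommand{\z}{{\bf z}}
\newcommand{\X}{{\bf X}}\newcommand{\Y}{{\bf Y}}\newcommand{\Z}{{\bf Z}}
\newcommand{\sect}[1]{\vspace{5mm}\centerline{\sc #1}\vspace{2mm}}

\begin{document}

\title{On the Shannon Cipher System With a Wiretap Channel
and a Testing Mechanism Designed by the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Abstract -} A guessing wiretapper learns from a testing mechanism
whether a guess is good. We let the sender design this mechanism. It
may be any stateless black box depending on the message, on a key of
rate $R_K$ and on the input to $N$ uses of a discrete memoryless
wiretap channel. Communication is one-way, and the receiver makes
subexponentially many queries. A passive wiretapper with unlimited
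computing power makes $2^{NR_L}$ queries. We determine, up to its
boundary, the region of positive message rates and guessing rates $R_L$
at which reliable and secret transmission is possible. Let $C_G$ be the
maximum over input distributions of the minimum of $I(X\wedge Y|Z)$
over couplings of the two channels. If $R_L<R_K+C_G$, a single-letter
distortion test protects messages of any rate. If $R_L>R_K+C_G$, no
mechanism raises the secrecy capacity above its classical value
$R_K+C_S$: at any higher rate of reliable transmission the wiretapper
distinguishes the message from an independent one. For a fixed i.i.d.\
input, the unique information takes the place of $C_G$. We also find
the guessing rate needed to reconstruct a discrete memoryless source
with given distortion and reliability, when the receiver's reliability
exceeds the wiretapper's.

\sect{I. Introduction}

We consider the Shannon cipher system \cite{sh} supplemented by a noisy
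channel from the sender to the legitimate receiver and the wiretapper.
Besides the cryptogram and the channel input, the sender prepares a
testing mechanism. Anyone may submit a guess to it and read the answer,
but nobody may look inside. A login server that tolerates noise in a
password is an example, and so is an ideally obfuscated program. We ask
how many guesses the best mechanism can force on the wiretapper, and
what secrecy remains when she can afford more.

Merhav and Arikan \cite{ma} measured the security of a cipher by the
number of guesses needed to find the message. Haroutunian \cite{har}
combined their model with guessing subject to distortion \cite{am}, and
added a reliability requirement and a limit on the number of guesses.
Schieler and Cuff \cite{sc} studied lists of reconstructions, and Yu,
Li and Li \cite{yll} extended this to wiretap channels. Kang, Cao and
Liu \cite{kcl} found the exponent of the probability that an impostor
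with side information passes a given distortion test. In these works
the criterion of success is fixed in advance.

Against an unrestricted wiretapper a noisy channel is worth its secrecy
capacity $C_S$ \cite{wy}, \cite{ck}. Ishai, Korb, Lou and Sahai
\cite{ikls} discovered that a black box allows secret transmission even
when $C_S=0$, provided the receiver's channel is not a degraded version
of the wiretapper's (see also \cite{ijlsz}). Their sender transmits a
random vector, and the box releases the message to whoever presents a
plausible channel output. This is a test with a fidelity criterion, as
in \cite{har}, now working for the legitimate users. To our knowledge,
the largest guessing rate that a box can withstand has not been
determined.

We show that this rate is $R_K+C_G$ for every message rate above
$R_K+C_S$. The quantity $C_G$ is familiar as a Sato-type upper bound on
secrecy capacity \cite{sato}, \cite{kw}, which in general is not tight.
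For a fixed input distribution it is the unique information of
Bertschinger, Rauh, Olbrich, Jost and Ay \cite{broja}, known to bound
the one-way secret key rate from above \cite{rauh}. Here both become
exact operational thresholds.

Our direct part is a sharp analysis of the construction of \cite{ikls}.
Yao and Jafar \cite{yj} use a similar test and counting estimate for
broadcasting with non-signaling assistance. The main contribution is
the converse. A mechanism may answer wrong guesses with decoy messages,
arranged in any way, so finding a good guess does not mean recognizing
it. We prove that the wiretapper can always discard all but about
$2^{N(R_K+C_S)}$ messages at no cost in the exponent. Oracle
elimination theorems are known for random oracles \cite{ir}, \cite{bm}.
There the oracle is independent of the parties' secrets. Here the
sender writes its whole table knowing the message and the channel
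input, and a different argument is needed.

\sect{II. Definitions}

All alphabets are finite and logarithms are to the base 2. We
abbreviate probability distribution to PD. The memoryless channels
$W_1:{\cal X}\to{\cal Y}$ and $W_2:{\cal X}\to{\cal Z}$ have a common
input and lead to the receiver and the wiretapper, respectively. The
key ${\bf u}$ consists of $K=\lfloor NR_K\rfloor$ uniform bits,
$R_K\ge0$, independent of the message $M\in{\cal M}$.

A {\it system} of length $N$ has two parts. A randomized encryption maps
the message and the key to a triple $(\x,w,T)$. Here $\x\in{\cal X}^N$
is the channel input, $w$ is a public cryptogram, and the {\it testing
mechanism} $T$ is a function from a finite set of queries to a finite
set of answers. The lengths of cryptograms, queries and answers are
unrestricted. A decryption algorithm computes
$g^T(w,{\bf u},\y)\in{\cal M}$ with at most $2^{o(N)}$ queries to $T$ on
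every input. We take it to be deterministic. This loses nothing in the
converse, since its coins can be appended to $w$ and the wiretapper can
generate such coins herself. Let $e_N$ be the probability of wrong
decryption.

The wiretapper knows the system, observes $w$ and $\Z$, and makes at
most $L$ adaptive queries to $T$. Only queries are counted. Let $M$ be
uniform and let $M'$ be an independent copy. The wiretapper is given
one of them as a candidate, and accepts or rejects it. Define
$$
{\rm Adv}_N(L)\df\max\,[\Pr\{M\mbox{ is accepted}\}
-\Pr\{M'\mbox{ is accepted}\}],
$$
where the maximum is over her strategies. A pair of positive rates
$(R,R_L)$ is {\it achievable} if some sequence of systems has
$$
|{\cal M}|\ge2^{NR},\qquad e_N\to0,\qquad{\rm Adv}_N(2^{NR_L})\to0 .
$$
Let ${\cal R}(R_K)$ be the closure of the set of achievable pairs in the
open positive quadrant.

A {\it coupling} is a channel $V:{\cal X}\to{\cal Y}\times{\cal Z}$ with
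marginals $W_1$ and $W_2$. For a PD $P$ on ${\cal X}$ put
\begin{equation}\label{cg}
UI(P)\df\min_VI_{P,V}(X\wedge Y|Z),\qquad C_G\df\max_PUI(P),
\end{equation}
and let
$$
C_S\df\max_{G-X-(Y,Z)}[I(G\wedge Y)-I(G\wedge Z)]
$$
be the secrecy capacity. The information in (\ref{cg}) is convex in the
coupling. It equals $H(Y|Z)-H(Y|X,Z)$, so it is concave in $P$. By the
minimax theorem there is a coupling $V^*$ with
\begin{equation}\label{saddle}
I_{P,V^*}(X\wedge Y|Z)\le C_G\quad\mbox{for every }P .
\end{equation}
We have $C_S\le C_G$, and $C_G=0$ exactly when $W_1$ is a degraded
version of $W_2$.

We next carry the problem of \cite{har} over to this model. The message
is now a vector ${\bf S}\in{\cal S}^N$ from a memoryless source with PD
$P^*$. A single-letter distortion measure $d\ge0$ is given, under which
each source letter has a reproduction of distortion zero. Let
$R(P,\Delta)$ be its rate-distortion function. We admit systems whose
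error probability is at most $2^{-NE_1}$ for each source vector. The
wiretapper makes at most $2^{NR_L}$ queries and then proposes at most
$2^{NR_L}$ reproductions. She fails if none is within distortion
$\Delta$ of ${\bf S}$. Let $R_G(E_1,E,\Delta)$ be the infimum of the
rates $R_L\ge0$ at which, against every sequence of admitted systems,
she can attain
$$
\liminf_{N\to\infty}-N^{-1}\log\Pr\{\mbox{failure}\}\ge E .
$$

For a PD $Q$ on ${\cal X}\times{\cal Y}\times{\cal Z}$ write
$D_1(Q)=D(Q_{Y|X}\|W_1|Q_X)$ and $D_2(Q)=D(Q_{Z|X}\|W_2|Q_X)$. For
$v\ge0$ and $0\le e<E_1$ put
\begin{align*}
\Gamma(Q_{XZ},v)&\df\min_{Q_{Y|XZ}:\,D_1(Q)\le v}I_Q(X\wedge Y|Z),\\
C_G(E_1,e)&\df\sup_{Q_{XZ}:\,D_2(Q)\le e}\Gamma(Q_{XZ},\,E_1-e+D_2(Q)).
\end{align*}

\sect{III. Formulation of the Results}

Consider the following set of pairs of positive rates:
$$
\widetilde{\cal R}(R_K)\df\{(R,R_L):\ R\le R_K+C_S\ \mbox{ or }\
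R_L\le R_K+C_G\}.
$$

{\it Theorem 1:} For all discrete memoryless channels $W_1,W_2$ and
every $R_K\ge0$,
$$
{\cal R}(R_K)=\widetilde{\cal R}(R_K).
$$
If $R_L<R_K+C_G$, every message rate is achieved with one query by the
receiver, to a mechanism that checks the key and a single-letter
distortion constraint. If $R>R_K+C_S$ and $R_L>R_K+C_G$, every sequence
of systems with $|{\cal M}|\ge2^{NR}$ satisfies
\begin{equation}\label{strong}
{\rm Adv}_N(2^{NR_L})\ge1-e_N-o(1).
\end{equation}

\vspace{1mm}

{\it Theorem 2:} For $0<E<E_1$ and $\Delta\ge0$,
\begin{equation}\label{th2}
\begin{split}
R_G(E_1,E,\Delta)=\sup_{P:\,D(P\|P^*)\le E}\min\{&R(P,\Delta),\\
&R_K+C_G(E_1,E-D(P\|P^*))\}.
\end{split}
\end{equation}

We note three particular cases.

\vspace{1mm}

{\it Corollary 1:} If the receiver has no noisy channel, $|{\cal Y}|=1$,
then for $0<E<E_1$
$$
R_G(E_1,E,\Delta)=\min\{R_K,\max_{P:\,D(P\|P^*)\le E}R(P,\Delta)\}.
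$$
This is the expression given in \cite{har} for the least rate of the
limit on the number of guesses.

\vspace{1mm}

{\it Corollary 2:} Let $W_1$ be binary symmetric with crossover
probability $p\in(0,1/2)$, and let $W_2$ be the erasure channel with
erasure probability $q\ge2p$. Then, with $h$ the binary entropy,
$$
C_G=q\,(1-h(p/q)).
$$
For the upper bound, use the coupling that puts all crossovers in
erased positions. For the lower bound, take uniform $P$ and apply
Fano's inequality given an erasure. If $2p<q\le4p(1-p)$, then $C_S=0$
\cite{nair}. For example, with $p=0.1$, $q=0.3$ and no key, the critical
guessing rate is $C_G\approx0.0245$ at every positive message rate.

\vspace{1mm}

{\it Corollary 3:} Suppose the sender does not choose the input but
observes $\X$, drawn i.i.d.\ from $P$ independently of the message and
the key. Let $R>R_K+C_S$. Then $(R,R_L)$ is achievable if
$R_L<R_K+UI(P)$, and (\ref{strong}) holds if $R_L>R_K+UI(P)$.

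\vspace{1mm}

The attack behind (\ref{strong}) tests a given candidate message. We do
not bound its running time, and we do not claim that it recovers the
message. Theorem 1 does not treat messages of length $o(N)$.

\sect{IV. Proof of Theorem 1}

We begin with known tools. We use the method of types \cite{book}. A hat
marks a quantity computed from the joint type of the vectors in
question, and $\hat I$ stands for $\hat I(\x\wedge\y|\z)$. For every
memoryless channel $Q:{\cal X}\times{\cal Z}\to{\cal Y}$,
\begin{equation}\label{type}
Q^N(\y|\x,\z)\le2^{-N\hat H(\y|\x,\z)}=2^{N\hat I}\,2^{-N\hat H(\y|\z)} .
\end{equation}
The converse of Csisz\'ar and K\"orner \cite{ck} gives, for $n$ channel
uses and every Markov chain $G-X^n-(Y^n,Z^n)$,
\begin{equation}\label{ck}
I(G\wedge Y^n)-I(G\wedge Z^n)\le nC_S .
\end{equation}
Every rate below $C_S$ is attainable with vanishing error probability
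and $I(M\wedge\Z)\to0$ \cite[Ch.~17]{book}. Finally, we use Marton's
inequality \cite{mar}: if a PD on $n$-vectors has divergence $D$ from a
product PD, the two can be coupled so that the expected fraction of
unequal coordinates is at most $\sqrt{D/(2n)}$.

For a closed set ${\cal D}$ of PDs on ${\cal X}\times{\cal Y}$, define the
mechanism $T_{\cal D}$ as follows. It answers a query $({\bf u}',\y')$
with the message if ${\bf u}'={\bf u}$ and the type of $(\x,\y')$ belongs
to ${\cal D}$. Otherwise it answers ``no''. The {\it blank run} of a
wiretapper is her run when every answer is replaced by ``no''. It
coincides with the real run unless one of its queries passes the test.

\vspace{1mm}

{\it Lemma 1:} Let $\X$ be i.i.d.\ and independent of the message and
the key, and let $w$ be empty. Given the message, any candidate, and the
type $Q_{XZ}$ of $(\X,\Z)$, the probability that one of $L$ queries of
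the blank run passes is at most
$$
L\,2^{-K}\,2^{-N\min I_Q(X\wedge Y|Z)+o(N)},
$$
where the minimum is over extensions $Q$ of $Q_{XZ}$ with
$Q_{XY}\in{\cal D}$.

{\it Proof:} Fix also $\z$ and the wiretapper's coins, and hence her
queries. The key is uniform, and $\X$ is independent of it and uniform
on $2^{NH_Q(X|Z)-o(N)}$ vectors. For fixed $\y'$, at most
$2^{NH_Q(X|Y,Z)}$ of these give $(\x,\y',\z)$ the type $Q$. Sum over
types and queries. \hfill$\Box$

\vspace{1mm}

The converse rests on the following statement, proved in Section V.

\vspace{1mm}

{\it Proposition:} Fix a coupling $V$, $r\ge0$ and
$\varepsilon\in(0,1)$, and let $N\ge N_0(V,r,\varepsilon)$. Let
$(\X,M,F)$ have any joint PD, where $F:{\cal Y}^N\to{\cal M}$ is a random
function, and let $(\Y,\Z)$ be the output of $V^N$ with input $\X$. There
is a randomized algorithm, depending on this PD, that accepts or rejects
an input $(\z,m)$ after at most $2^{N(r+2\varepsilon)}$ evaluations of
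$F$, and has two properties.

(a) It accepts $(\Z,M)$ with probability at least
$\Pr\{F(\Y)=M,\ \hat I\le r\}-\varepsilon$.

(b) For every function $F$, with probability at least $1-2^{-N^2/2}$
over its coins, it accepts at most $2^{N(C_S+3\varepsilon)}$ values of
$m$ for each $\z$.

\vspace{1mm}

We now prove the inclusions
\begin{equation}\label{incl}
{\cal R}(R_K)\supseteq\widetilde{\cal R}(R_K)\supseteq{\cal R}(R_K).
\end{equation}
If $R<R_K+C_S$, a one-time pad and a wiretap code suffice, without any
mechanism.

Let $R_L<R_K+C_G$. Choose $P$ and $r$ with $R_L-R_K<r<UI(P)$, and write
$PW_1$, $PW_2$ for the joint PDs of input and output. The set
$$
{\cal K}=\{Q_{XY}:\ Q_{XZ}=PW_2,\ I_Q(X\wedge Y|Z)\le r\}
$$
is compact and convex, possibly empty, and does not contain $PW_1$.
Separation by a hyperplane gives a function $d_T\ge0$ on
${\cal X}\times{\cal Y}$ and a level $\Delta_T$ with
$$
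{\rm E}_{PW_1}d_T<\Delta_T,\qquad
{\rm E}_Qd_T>\Delta_T\ \mbox{ for all }Q\in{\cal K}.
$$
Send $\X$ drawn i.i.d.\ from $P$, and use $T_{\cal D}$ with
${\cal D}=\{Q:{\rm E}_Qd_T\le\Delta_T\}$. The receiver's query
$({\bf u},\Y)$ passes with probability tending to 1. By compactness, the
minimum in Lemma 1 exceeds $r$ for all $Q_{XZ}$ near $PW_2$. So the real
and blank runs coincide with probability tending to 1. The blank run
accepts $M$ and $M'$ with equal probability. This proves the first
inclusion in (\ref{incl}).

For the second inclusion it suffices to prove (\ref{strong}). The error
probability depends only on $W_1$ and the advantage only on $W_2$, so we
may couple the outputs by $V^*$. Put $r=C_G+\varepsilon$. By
(\ref{saddle}) and the law of large numbers, $\Pr\{\hat I\le r\}\to1$
uniformly in the input vector.

For each pair $(w,{\bf u})$ of positive probability, apply the
Proposition to the function $F(\y)=g^T(w,{\bf u},\y)$ and the conditional
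PD given $(w,{\bf u})$. The wiretapper runs these algorithms for all keys
compatible with the observed $w$, and accepts her candidate if one of
them does. She makes at most $2^{N(R_K+C_G+3\varepsilon)+o(N)}$ queries.
By (a), used for the true key, she accepts $M$ with probability at least
$1-e_N-\varepsilon-o(1)$. By (b), used for all keys, she accepts $M'$
with probability at most
$$
2^K\left(2^{N(C_S+3\varepsilon-R)}+2^{-N^2/2}\right).
$$
Since $\varepsilon$ can be arbitrarily small, (\ref{strong}) follows, and
Theorem 1 is proved.

The same argument proves Corollary 3. The direct part already uses an
i.i.d.\ input. In the converse, take a coupling attaining $UI(P)$ and
$r=UI(P)+\varepsilon$.

\sect{V. Proof of the Proposition}

Call a pair $\omega=(\y,\z)$ a {\it witness}, and $F(\y)$ its {\it
label}. The true witness is $\Omega=(\Y,\Z)$. The {\it cost} of a
computation is the number of evaluations of $F$.

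We maintain a set of witnesses containing the true one, and repeatedly
remove witnesses that have few neighbors in the set. An entropy argument
based on (\ref{ck}) shows that this process eventually removes
everything. In particular it removes the true witness, and the stage at
which this happens gives us either the required algorithm or a smaller
set containing the true witness. The thresholds of removal grow
geometrically, which keeps the cost small compared with the progress.

\vspace{2mm}
{\it 1) Constants.} Put $\ell=\log(2|{\cal Y}||{\cal Z}|)$ and
$\phi(v)=h(\min\{v,1/2\})+v\ell$. Choose $\delta\in(0,\varepsilon)$ with
$4\phi(\sqrt\delta)\le\varepsilon$, and put
$$
\theta=\frac{\delta}{4\ell},\qquad
\kappa=\frac{4\ell}{\theta\varepsilon},\qquad
J=\lfloor2\ell/\delta\rfloor+1,\qquad B=2^{N(C_S+2\varepsilon)} .
$$
Take an integer $t$ so large that
$\kappa(\ell/t)\left((1+\kappa){\rm e}^\kappa\right)^J\le\delta/4$. There
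will be {\it stages} $j=0,\dots,J(t+1)-1$. Stage $j$ is {\it global} if
$t+1$ divides $j$, and {\it local} otherwise. Define
$$
\beta_0=\ell/t,\qquad\gamma_j=\kappa\beta_j,\qquad
\beta_{j+1}=\begin{cases}\beta_j+\gamma_j,&j\mbox{ global},\\
\beta_j+\gamma_j/t,&j\mbox{ local}.\end{cases}
$$
Then $\beta_j\le\gamma_j\le\delta/4$ at every stage. All $O(\cdot)$ and
$o(\cdot)$ terms below are uniform in the PD of $(\X,M,F)$.

We may assume $N=tn$. Otherwise, append fewer than $t$ channel uses with
a fixed input letter, which $F$ ignores and the algorithm simulates. This
changes $\hat I$ and all exponents by $o(1)$, which the final estimates
absorb. Split the coordinates into $t$ blocks of length $n$. Write
$\omega_i$ for block $i$ of a witness and $\omega_{-i}$ for the rest. A
{\it mixture} is a PD of the form $\sum_{x^n}p(x^n)V^n(\cdot|x^n)$.

We need a version of (\ref{ck}) for witnesses whose blocks only resemble
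channel outputs.

\vspace{1mm}

{\it Lemma 2:} Let $\omega=(\y,\z)$ be any random witness and $m$ a
function of $\y$. Assign a mixture to each $i$ and each value of
$(\omega_{-i},m)$. Let $D_i$ be the mean divergence of the conditional PD
of $\omega_i$ from the assigned mixture. If $\sum_iD_i\le2\delta N$, then
$H(m|\z)\le N(C_S+\varepsilon)$.

{\it Proof:} Fix $i$. Given $(\omega_{-i},m)$, let $\mu$ be the assigned
mixture and $p$ its input PD. Generate $X^n$ from $\omega_i$ with
probabilities $p(x^n)V^n(\omega_i|x^n)/\mu(\omega_i)$. The conditional PD
of $(X^n,\omega_i)$ has mean divergence $D_i$ from $pV^n$. By the chain
rule, the PD of $\omega_i$ given $(X^n,\omega_{-i},m)$ has mean
divergence at most $D_i$ from $V^n(\cdot|X^n)$. Marton's inequality gives
a block $\tilde\omega_i$ whose PD given $(X^n,\omega_{-i},m)$ is exactly
$V^n(\cdot|X^n)$, and which differs from $\omega_i$ in an expected
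fraction at most $v_i=\sqrt{D_i/(2n)}$ of the coordinates.

Let $\Lambda_i=(\z_1,\dots,\z_{i-1},\y_{i+1},\dots,\y_t)$. By Fano's
inequality, replacing $\omega_i$ by $\tilde\omega_i$ changes any
conditional entropy of $\y_i$ or $\z_i$ by at most $n\phi(v_i)$.
Inequality (\ref{ck}) applies to $m$ and $\tilde\omega_i$ given
$\Lambda_i$. Therefore
$$
I(m\wedge\y_i|\Lambda_i)-I(m\wedge\z_i|\Lambda_i)\le nC_S+4n\phi(v_i).
$$
The left side is $H(m|\Lambda_i,\z_i)-H(m|\Lambda_i,\y_i)$. Its sum over
$i$ telescopes to $H(m|\z)-H(m|\y)=H(m|\z)$. By concavity, the average of
$\phi(v_i)$ is at most $\phi(\sqrt\delta)$. \hfill$\Box$

\vspace{2mm}
{\it 2) Filters and size tests.} For a set $A$ of witnesses, let $A(\z)$
consist of its elements with second component $\z$, and let $A(\z,m)$
consist of those among them with label $m$. Let $A^i(\omega)$ consist of
the elements of $A$ that have the label of $\omega$ and agree with
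$\omega$ outside block $i$. A {\it $\tau$-sample} of a set contains each
of its elements independently with probability $\tau$.

The coins of the algorithm form a {\it seed} $\xi$, independent of all
other variables, which we extend as we proceed. A {\it filter} with
parameters $(a,c)$, $c\ge1$, is a set $A=A(F,\xi)$ with the following
properties. They must hold for every $F$ and every seed outside an
exceptional set, depending on $F$, of probability $O(2^{-N^2})$.

(F1) $|A(\z,m)|\le a$ and $|A(\z)|\le Ba$ for all $\z$ and $m$.

(F2) Membership in $A$ can be decided at cost at most $c$.

(F3) For every $\tau\in(0,1]$, $\tau$-samples of $A(\z,m)$ and $A(\z)$ can
be drawn, using fresh coins, at expected costs at most $c(1+\tau a)$ and
$c(1+\tau Ba)$, respectively.

We compare the size of a set $S$ with a threshold $s>0$ as follows. Put
$\tau=\min\{1,100/s\}$, and suppose that a $\tau$-sample of $S$ has
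expected cost at most $c'$. Draw it, giving up if the cost would exceed
$10c'$. Say {\it large} if the sample is completed and has at least
$1.5\tau s$ elements, and {\it small} otherwise. If $|S|\le s$ or
$|S|\ge2s$, the inequalities of Chebyshev and Markov show that the verdict
is wrong with probability less than $1/4$. The {\it size test} takes the
majority of $O(N^2)$ repetitions, and their coins join the seed. Its cost
is $O(N^2c')$. An empty set is always declared small, and each of our
tests concerns at most $t2^{N\ell}$ nonempty sets. So, outside a further
exceptional set of seeds, we have for all of them
\begin{equation}\label{test}
\mbox{small}\ \Rightarrow\ |S|<2s,\qquad
\mbox{large}\ \Rightarrow\ |S|>s .
\end{equation}

Let ${\cal E}_*$ be any event, possibly depending on the seed, of
probability at least $\varepsilon$, on which $F(\Y)=M$ and $\hat I\le r$.
In steps 3--6 we construct an algorithm that accepts $(\Z,M)$ on a part of
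${\cal E}_*$ of probability $N^{-O(1)}$.

Restrict ${\cal E}_*$ to the most probable type of $\Omega$ on it. Let
$a_0=2^{N\hat H(\y|\z)}$ for this type. Its type class is a filter with
parameters $(a_0,1)$. We proceed in {\it rounds}. Each round starts with a
filter $A$ and an event ${\cal E}\subseteq{\cal E}_*$ of probability
$N^{-O(1)}$, on which $\Omega\in A$ and the seed is not exceptional.

\vspace{2mm}
{\it 3) Removal of witnesses.} Let $S_i$ be the set of blocks which,
substituted for block $i$ of $\Omega$, give an element of $A$ with label
$M$. It is a function of $(F,\xi,M,\Omega_{-i})$. Given block $i$ of $\X$,
these variables are independent of $\Omega_i$. Hence the PD $\mu_{i,S}$ of
$\Omega_i$ given $S_i=S$ is a mixture. Here we do not condition on
${\cal E}$. For sets $S$ of probability zero, choose any mixture.

Identify $A^i(\omega)$ with the set of the $i$-th blocks of its elements.
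Let $A_0$ consist of those $\omega\in A$ for which
\begin{equation}\label{typ}
\mu_{i,A^i(\omega)}(\omega_i)\ge2^{-\sqrt N}/|A^i(\omega)|,
\qquad i=1,\dots,t .
\end{equation}
On ${\cal E}$ we have $\Omega_i\in S_i=A^i(\Omega)$. Summing
$\mu_{i,S}$ over the elements of $S$ that violate the bound gives
$\Pr\{{\cal E},\ \Omega\notin A_0\}\le t2^{-\sqrt N}$.

Define $A_0\supseteq A_1\supseteq\dots\supseteq A_{J(t+1)}$ by the
following rules for $\omega=(\y,\z)\in A_j$.
\begin{itemize}
\item At a global stage, test $A_j(\z)$ with threshold
$Ba2^{-N\gamma_j}$. Keep $\omega$ if the verdict is large.
\item At a local stage, test each $A_j^i(\omega)$ with threshold
$2^{-n\gamma_j}|A^i(\omega)|$. Keep $\omega$ if at most $\theta t$ of the
$t$ verdicts are small.
\end{itemize}
We claim that
\begin{equation}\label{cost}
\mbox{membership in }A_j\mbox{ costs at most }c\,2^{N\beta_j+o(N)} .
\end{equation}
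A set $A^i(\omega)$ can be listed at cost $O(c2^{n\ell})$, and
$n\ell=N\beta_0$. This proves (\ref{cost}) for $j=0$. To sample a set
tested at stage $j$, sample the corresponding subset of $A$, by (F3) or
from its list, and check each element for membership in $A_j$. The
expected number of checks is at most $100\cdot2^{N\gamma_j}$ at a global
stage and $100\cdot2^{N\gamma_j/t}$ at a local stage. So (\ref{cost})
follows by induction.

\vspace{2mm}
{\it 4) No witness survives.} Fix $F$ and a nonexceptional seed. We show
that $A_{J(t+1)}$ is empty. For a random witness $\omega\in A_0$ with
label $m$ put
$$
\sigma=\sum_{i=1}^t\left[{\rm E}\log|A^i(\omega)|
-H(\omega_i|\omega_{-i},m)\right].
$$
The set $A^i(\omega)$ depends only on $(\omega_{-i},m)$. By (\ref{typ}),
the divergences from the mixtures $\mu_{i,A^i(\omega)}$ sum to at most
$\sigma+t\sqrt N$. Thus for large $N$, Lemma 2 and (F1) give
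\begin{equation}\label{dich}
\sigma\le\delta N\quad\Rightarrow\quad
H(\omega|\z)\le N(C_S+\varepsilon)+\log a .
\end{equation}

Let $\omega$ take values in $A_{j+1}$. There are two ways to increase its
entropy while staying in $A_j$.

Suppose $j$ is local and $\sigma>\delta N$. Replacing $\omega$ by a uniform
element of $A_j^i(\omega)$ increases its entropy by
${\rm E}\log|A_j^i(\omega)|-H(\omega_i|\omega_{-i},m)$. By (\ref{test}),
$\log|A^i(\omega)|-\log|A_j^i(\omega)|$ is at most $n\gamma_j$ for all but
at most $\theta t$ indices, and it is at most $n\ell$ for the others. So
the increases for $i=1,\dots,t$ sum to at least
$$
\sigma-N\gamma_j-\theta N\ell\ge\delta N/2 .
$$
The best $i$ gains at least $\delta N/(2t)$.

Suppose $j$ is global and $\sigma\le\delta N$. Replace $\omega$ by a uniform
element of $A_j(\z)$. By (\ref{test}) and (\ref{dich}), the gain is at
least
$$
\log(Ba)-N\gamma_j-N(C_S+\varepsilon)-\log a
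=N(\varepsilon-\gamma_j)\ge\delta N/2 .
$$

If $A_{J(t+1)}$ is nonempty, start from one of its elements and go through
the stages backwards. They form $J$ groups, each consisting of $t$ local
stages followed by a global one. Within a group, make local replacements
as long as $\sigma>\delta N$. If all $t$ are made, skip the global stage.
Otherwise leave $\omega$ unchanged until the global stage, and make the
global replacement. Each group gains at least $\delta N/2$. The final
entropy is then at least $J\delta N/2>N\ell$, which is impossible.

\vspace{2mm}
{\it 5) The outcome of a round.} Remove from ${\cal E}$ the new exceptional
seeds and the event $\Omega\notin A_0$. Their probability is negligible
compared with $\Pr({\cal E})$. By step 4, there is a stage $j$ such that
$\Omega\in A_j\setminus A_{j+1}$ on a part of ${\cal E}$ carrying a constant
fraction of its probability. Restrict ${\cal E}$ to this part. We measure
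progress by the random variable
$$
\Psi=N^{-1}\Big(\log a+\sum_{i=1}^t\log|A^i(\Omega)|\Big).
$$

Suppose $j$ is local. Take $A'=A_j$. By (\ref{cost}) and the sampling
method of step 3, it is a filter with $a'=a$ and
$c'=c2^{N\beta_j+o(N)}$. For more than $\theta t$ indices we have
$|A_j^i(\Omega)|<2^{1-n\gamma_j}|A^i(\Omega)|$. So $\Psi$ decreases by at
least $\theta(\gamma_j-1/n)$ on ${\cal E}$.

Suppose $j$ is global. Call the test of $A_j(\z)$ the first test. On
${\cal E}$ it says small at $\Z$. Introduce a second test, of $A_j(\z,m)$
with threshold $a2^{-N\gamma_j}$, and remove its exceptional seeds from
${\cal E}$. By (F3) and (\ref{cost}), each test costs at most
\begin{equation}\label{final}
c\,2^{N(\beta_j+\gamma_j)+o(N)} .
\end{equation}
Consider the algorithm that accepts $(\z,m)$ when the first test says small
and the second says large. By (\ref{test}), it accepts fewer than $2B$
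labels for each $\z$. If it accepts $(\Z,M)$ with conditional probability
at least $1/2$ given ${\cal E}$, we stop and output this algorithm.

Otherwise, restrict ${\cal E}$ to the event that both tests say small at
$(\Z,M)$. Let $A'$ consist of those $(\y,\z)\in A_j$ for which both tests
say small at $(\z,F(\y))$. We claim that $A'$ is a filter with
$$
a'=2a2^{-N\gamma_j},\qquad c'=c\,2^{N(\beta_j+\gamma_j)+o(N)} .
$$
Property (F1) follows from (\ref{test}), and (F2) from (\ref{cost}) and
(\ref{final}). To sample $A'(\z,m)$, run both tests. If either says large,
return the empty set. Otherwise sample $A_j(\z,m)$, at expected cost at
most
$$
c2^{N\beta_j+o(N)}(1+\tau a)\le c'(1+\tau a').
$$
To sample $A'(\z)$, run the first test. If it says large, return the empty
set. Otherwise sample $A_j(\z)$, at expected cost at most $c'(1+\tau Ba')$,
and keep the elements whose labels the second test declares small. Since
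now $|A_j(\z)|<Ba'$, the expected number of second tests is at most
$\tau Ba'$. This proves (F3), constant factors being absorbed in $c'$.
Here $\Psi$ decreases by at least $\gamma_j-1/N$.

Thus, for large $N$, every round that does not stop satisfies
\begin{equation}\label{prog}
c'a'\le ca\,2^{N\beta_j+o(N)},\qquad
\Psi'\le\Psi-\theta\kappa\beta_j/2\ \mbox{ on the new event.}
\end{equation}

\vspace{2mm}
{\it 6) The total cost.} On ${\cal E}$ we have $1\le a\le a_0$, so
$0\le\Psi\le2\ell$. By (\ref{prog}), as long as ${\cal E}$ has positive
probability, the values $\beta_j$ of the completed rounds sum to at most
$4\ell/(\theta\kappa)=\varepsilon$. Each is at least $\beta_0$, and each
round retains a constant fraction of the probability. So for large $N$ we
stop after at most $\varepsilon/\beta_0+1$ rounds, with
$\Pr({\cal E})\ge N^{-O(1)}$. The last filter satisfies
$$
ca\le a_02^{N\varepsilon+o(N)} .
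$$

Now fix $(\X,M,F,\xi,\Z)$. Then $\Y$ is the output of a memoryless channel
with input $(\X,\Z)$. On ${\cal E}$ the true witness lies in $A(\Z,M)$, so
at most $a$ values of $\Y$ are compatible with ${\cal E}$. By (\ref{type}),
each has probability at most $2^{Nr}/a_0$. Hence
$\Pr({\cal E})\le a2^{Nr}/a_0$, and consequently
$c\le2^{N(r+\varepsilon)+o(N)}$. By (\ref{final}), the algorithm we output
costs at most $2^{N(r+3\varepsilon/2)+o(N)}$. Make it reject if it would
exceed this bound. This affects only exceptional seeds.

\vspace{2mm}
{\it 7) Completion.} Start with no algorithms. Let ${\cal E}_*$ be the event
that $F(\Y)=M$, $\hat I\le r$, and none of the algorithms constructed so far
accepts $(\Z,M)$. While $\Pr({\cal E}_*)\ge\varepsilon$, construct another
one by steps 2--6. Each reduces $\Pr({\cal E}_*)$ by at least $N^{-O(1)}$, so
polynomially many suffice. Accept when any of them accepts. This gives (a).
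The cost, the number of accepted labels and the probability of an
exceptional seed grow only by polynomial factors. This gives (b) and the
stated cost for large $N$. \hfill$\Box$

\sect{VI. Proof of Theorem 2}

Denote the right side of (\ref{th2}) by $\widetilde R$.

First let $0\le R_L<\widetilde R$. There are $P$, $Q_{XZ}$ and
$\alpha=E-D(P\|P^*)-D_2(Q)\ge0$ such that
\begin{equation}\label{two}
R(P,\Delta)>R_L,\qquad R_K+\Gamma(Q_{XZ},E_1-\alpha)>R_L .
\end{equation}
The function $R(\cdot,\Delta)$ is continuous, and $\Gamma$ is lower
semicontinuous by compactness. Move $P$, $Q_{Z|X}$ and $\alpha$ slightly
towards $P^*$, $W_2$ and $0$. This preserves (\ref{two}) and, by convexity,
makes $E'=D(P\|P^*)+D_2(Q)+\alpha$ less than $E$.

Send $\X$ drawn i.i.d.\ from $Q_X$. With probability $2^{-N\alpha}$ use
$T_{\cal D}$ with ${\cal D}=\{D_1\le E_1-\alpha+N^{-1/2}\}$. Otherwise use a
mechanism that releases the message on every query. For large $N$ the
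receiver's error probability is at most $2^{-NE_1}$.

With probability at least $2^{-NE'-o(N)}$, the first mechanism is used and
${\bf S}$ and $(\X,\Z)$ have prescribed types converging to $P$ and $Q_{XZ}$.
Condition on this event. By Lemma 1 and (\ref{two}), the real and blank runs
coincide with probability tending to 1. The reproductions of the blank run
are independent of ${\bf S}$, and each covers at most a fraction
$2^{-NR(P,\Delta)+o(N)}$ of its type class. So the wiretapper fails with
conditional probability tending to 1, and her reliability is at most $E'<E$.
Hence $R_G\ge\widetilde R$.

Now let $R_L>\widetilde R+4\eta$, where $\eta>0$. As in universal randomized
guessing \cite{mc}, let $\nu(\y|\z)$ be the PD proportional to
$2^{-N\hat H(\y|\z)}$. Its normalizing sum is at most polynomial in $N$. The
wiretapper proposes two lists. The first covers, within distortion $\Delta$,
all types $P$ with $R(P,\Delta)\le\widetilde R$. By the type covering lemma
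\cite{book} it needs $2^{N\widetilde R+o(N)}$ entries. For the second she
draws $\lfloor2^{N(R_L-R_K-\eta)}\rfloor$ independent vectors from
$\nu(\cdot|\z)$, decrypts each with every key, and proposes reproductions of
distortion zero for the results.

Source types with $D(P\|P^*)>E$ have total probability at most
$2^{-NE+o(N)}$. Fix a source vector whose type $P$ has
$R(P,\Delta)>\widetilde R$ and $e=E-D(P\|P^*)\ge0$. Put $C=C_G(E_1,e)$. Then
$R_K+C\le\widetilde R$, so for large $N$ there are at least $2^{N(C+3\eta)}$
draws. Fix also $({\bf u},\x,w,T)$, and let $A$ be the set of $\y$ that are
decrypted correctly. Call $\z$ {\it bad} if $\nu(A|\z)<2^{-N(C+2\eta)}$. If
$\z$ is not bad, all draws miss $A$ with doubly exponentially small
probability.

Consider a type $Q_{XZ}$ of $(\x,\z)$ with $D_2(Q)\le e$. Let $\Z'$ be uniform
on the vectors $\z$ giving this type. Generate $\Y'$ from $(\x,\Z')$ by the
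channel attaining $\Gamma(Q_{XZ},E_1-e+D_2(Q))$. Given any value of $\Z'$,
with probability $1-o(1)$ we have
\begin{equation}\label{good}
\hat I\le C+\eta,\qquad\hat D_1\le E_1-e+D_2(Q)+\eta .
\end{equation}
This is uniform in $Q$, since $D_1$ is uniformly continuous on the compact
set where it is finite. If $\Z'$ is bad, (\ref{type}) shows that (\ref{good})
and $\Y'\in A$ occur together with probability at most $2^{-N\eta+o(N)}$.
Therefore
$$
\Pr\{\Z'\mbox{ is bad}\}\le2\Pr\{\Y'\notin A\mbox{ and (\ref{good}) holds}\}.
$$
By symmetry, $\Y'$ is uniform within each conditional type class given $\x$.
So, whenever $\hat D_1$ is finite,
$\Pr\{\Y'=\y\}\le2^{N\hat D_1+o(N)}W_1^N(\y|\x)$. The type $Q_{XZ}$ has
probability at most $2^{-ND_2(Q)}$ given $\x$. Summing over types, including
those with $D_2(Q)>e$, we obtain
$$
\Pr\{\Z\mbox{ is bad}\}\le2^{-N(e-\eta)+o(N)}
\left(1+2^{NE_1}W_1^N({\cal Y}^N\setminus A\,|\,\x)\right).
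$$
The expectation of the bracket over $({\bf u},\x,w,T)$ is at most 2.
Averaging over source types bounds the failure probability by
$2^{-N(E-\eta)+o(N)}$. For fixed $R_L>\widetilde R$ this holds with
arbitrarily small $\eta$, so the best strategy has reliability at least $E$.
Hence $R_G\le\widetilde R$. \hfill$\Box$

\end{document}
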